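\documentclass[10pt, a4paper]{article}

\usepackage{amssymb,amsmath}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rfb}{r_{\mathrm{fb}}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{The Largest Feedback Gain for Correlated Sources\\ on Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask by what factor feedback can raise the rate at which a given correlated source is sent losslessly over a multiple access channel. For every finite-alphabet memoryless source with $m$ components, we find the supremum of this factor over all discrete memoryless channels whose feedback is derived from the destination's output. It is the value of a linear program in the entropies of the source and of its G\'acs--K\"orner common parts. One bit of feedback per channel use suffices to approach it. For two sources with common part $K$, neither a function of the other, it equals
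\[
2+\frac{I(S_1;S_2|K)}{\max\{H(S_1|S_2),H(S_2|S_1)\}}.
\]
It reaches $\binom{m}{\lfloor m/2\rfloor}$ for independent messages shared among the nodes, and it is infinite for two independent fair bits and their parity. For two sources as above, we also find the largest gains of the two strategies of Ong and Motani. On the Gaussian channel with noiseless output feedback, the supremum of the gain over all sources and powers is $m$.
\end{abstract}

\section{Introduction}

This paper concerns the \emph{multiple access channel with feedback and correlated sources} (MACFCS) of Ong and Motani~\cite{om}. They compared strategies that use the feedback with one that ignores it, holding the source fixed and varying the channel. We ask how large the advantage of feedback can become in such a comparison when the best codes are used on both sides, and how the answer depends on the source.

Without feedback, the problem was solved by Slepian and Wolf~\cite{swmac} for two sources made of independent private and common parts, and by Han~\cite{han} for more nodes. Cover, El Gamal and Salehi~\cite{ces} gave sufficient conditions for general sources, and Dueck~\cite{dueck} showed that they are not necessary. If one of two nodes knows both sources, feedback does not help~\cite{dpv}.

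For independent sources, Gaarder and Wolf~\cite{gw} showed that feedback can help, and general schemes were given in \cite{cl,carleial}. With $m$ nodes the gain is at most $m$, by the cut-set bound and time sharing. On Gaussian channels, Thomas~\cite{thomas} bounded the sum-rate gain by $2$, and Kramer~\cite{kramer} lowered the bound to about $1.54$. We know of no corresponding result for general correlated sources. No single-letter formula is known for either of the two rates being compared, but their largest ratio turns out to have one.

\subsection{Channel Model}

There are $m\ge2$ source nodes, indexed by $[m]=\{1,\dots,m\}$, and one destination. The source $S=(S_1,\dots,S_m)$ is memoryless, has finite alphabets, and satisfies $H(S)>0$. We write $S_A=(S_i)_{i\in A}$ and take logarithms to base $2$. The channel is memoryless with law
\begin{equation}\label{eq:model}
p(y|x_1,\dots,x_m)\,p(y_1,\dots,y_m|y),
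\end{equation}
and has finite alphabets except in Section~\ref{sec:gauss}. The destination receives $Y$ and node $i$ receives $Y_i$. This covers noiseless, noisy and partial output feedback.

The model of \cite{om} also lets a node hear what the destination cannot. We exclude this because it makes our question trivial. If only node 1 reaches the destination, and it overhears the other nodes, then the gain is infinite whenever $H(S|S_1)>0$.

A code sends $n$ source symbols in $k$ channel uses. The input $X_{it}$ of node $i$ at time $t$ is a function of $(S_i^n,Y_i^{t-1})$, and the destination estimates $S^n$ from $Y^k$. A rate $r>0$ is achievable if there are codes with $n\to\infty$, $\liminf n/k\ge r$ and vanishing block error probability. Let $\rfb$ be the supremum of the achievable rates, or $0$ if there are none. Define $r_0$ in the same way for codes that ignore $Y_1,\dots,Y_m$. Joint source-channel coding is allowed in both cases. The \emph{largest feedback gain} of the source is
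\[
G(S)=\sup \frac{\rfb}{r_0}\in[1,\infty],
\]
where the supremum is over all channels \eqref{eq:model} with $\rfb>0$.

\subsection{The Largest Feedback Gain}

For nonempty $A\subseteq[m]$, let $K_A$ be the common part~\cite{gk} of the sources in $A$. This is the finest random variable that is a function of each $S_i$, $i\in A$. Thus $K_{\{i\}}=S_i$, and the common part of $K_A$ and $S_j$ is $K_{A\cup\{j\}}$.

A \emph{down-set} is a family $\F$ of subsets of $[m]$ that contains $\emptyset$ and is closed under taking subsets. Put
\[
d(\F)=H\big(S\,\big|\,(K_A)_{A\notin\F}\big).
\]
An ordering $\pi=(\pi_1,\dots,\pi_m)$ of the nodes has prefixes $\pi[j]=\{\pi_1,\dots,\pi_j\}$, $0\le j\le m$. Let $\pi[\F]$ be its longest prefix in $\F$. A \emph{profile} is a nondecreasing function $c$ on the subsets of $[m]$ with $c(\emptyset)=0$. Define
\begin{equation}\label{eq:lp}
\Gamma(c)=\min\Big\{\sum_\pi\tau_\pi:\ \tau_\pi\ge0,\ \ \sum_\pi\tau_\pi\,c(\pi[\F])\ge d(\F)\text{ for every down-set }\F\Big\},
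\end{equation}
with $\Gamma(c)=\infty$ if the constraints cannot be met. Normalizing $\tau$ to a probability vector $w$ gives
\begin{equation}\label{eq:maxmin}
\frac1{\Gamma(c)}=\max_w\ \min_{\F:\,d(\F)>0}\ \frac{\sum_\pi w_\pi\,c(\pi[\F])}{d(\F)}.
\end{equation}
So $1/\Gamma(c)$ is continuous, nondecreasing and homogeneous of degree one in $c$.

\begin{thm}\label{thm:main}
Let $g(A)=H(S_A|S_{A^c})$. For every finite-alphabet memoryless source with $H(S)>0$,
\[
G(S)=\Gamma(g).
\]
The supremum is unchanged if it is taken only over deterministic channels in which $Y_1=\dots=Y_m$ is a single bit of $Y$.
\end{thm}

Let us evaluate this for $m=2$. Write
\[
K=K_{\{1,2\}},\qquad a_1=H(S_1|S_2),\qquad a_2=H(S_2|S_1),\qquad \mu=I(S_1;S_2|K),
\]
so that $H(S|K)=a_1+a_2+\mu$. Let $\tau_i$ be the weight of the ordering that starts with $i$. For a profile $c=(c_1,c_2,c_{12})$, the constraints in \eqref{eq:lp} are
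\[
\tau_1c_1\ge a_1,\qquad \tau_2c_2\ge a_2,\qquad \tau_1c_1+\tau_2c_2\ge a_1+a_2+\mu,\qquad(\tau_1+\tau_2)c_{12}\ge H(S).
\]
When $c_1,c_2>0$, it is cheapest to assign $\mu$ to the node with the larger $c_i$. Hence
\begin{equation}\label{eq:two}
\Gamma(c)=\max\Big\{\frac{H(S)}{c_{12}},\ \frac{a_1}{c_1}+\frac{a_2}{c_2}+\frac{\mu}{\max\{c_1,c_2\}}\Big\}.
\end{equation}
Now take $c=g=(a_1,a_2,H(S))$. If $a_2=0$, then $\mu=0$ and $(\tau_1,\tau_2)=(1,0)$ is optimal. The case $a_1=0$ is symmetric. This gives the following.

\begin{cor}\label{cor:two}
Let $m=2$. If one source is a function of the other, then $G(S)=1$. Otherwise,
\[
G(S)=2+\frac{I(S_1;S_2|K)}{\max\{H(S_1|S_2),H(S_2|S_1)\}}.
\]
\end{cor}

So the doubling bound holds on every channel exactly when the two sources are independent given their common part. This is the correlation structure used for illustration in \cite{om}. For every other pair, some channel has a gain above $2$.

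The closest constructions to ours are those of Noorzad \emph{et al.}~\cite{nelh} and of Yao and Jafar~\cite{yj}. Both use channels that erase the inputs unless they pass a joint test. In \cite{nelh} the test is a random matrix, and it is passed with help from a node that sees both messages. In \cite{yj}, following Quek and Shor~\cite{qs}, it is passed with non-signaling correlations, whose largest sum-rate gain is shown to be $m$. We borrow the idea of such a test. The converses in those papers rely on the independence of the inputs. Here the inputs are arbitrary functions of arbitrarily long correlated sequences, and our main step (Lemma~\ref{lem:tag}) is a test that withstands all such functions. As in those papers, the extremal channels are built for the purpose and have large alphabets.

Section~\ref{sec:upper} proves $G(S)\le\Gamma(g)$, and Section~\ref{sec:lower} proves the reverse inequality. Section~\ref{sec:strategies} treats the two strategies of \cite{om}, and Section~\ref{sec:gauss} treats the Gaussian channel. Section~\ref{sec:examples} evaluates the gain for several sources.

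\section{Coding without Feedback}\label{sec:upper}

Nodes can produce any joint input distribution without feedback if their messages are nested. The common parts along an ordering supply nested messages. We therefore share the time among the orderings and treat each $K_A$ as a separate source.

\begin{thm}\label{thm:nested}
For any discrete memoryless multiple access channel and any joint input distribution, $c(A)=I(X_A;Y|X_{A^c})$ is a profile, and $r_0\ge1/\Gamma(c)$.
\end{thm}

\emph{Proof of Theorem~\ref{thm:nested}:} The function $c(A)=H(Y|X_{A^c})-H(Y|X_{[m]})$ is nondecreasing and vanishes at $\emptyset$.

Fix $\pi$, and suppose that message $j$ is known to the nodes in $\pi[j]$, for $j=1,\dots,m$. Node $\pi_j$ then knows messages $j,\dots,m$. We use superposition coding. The codeword of node $\pi_j$ is indexed by these messages and is drawn from $p(x_{\pi_j}|x_{\pi_{j+1}},\dots,x_{\pi_m})$, given the codewords of the later nodes. The destination decodes in the order $m,\dots,1$. By the packing lemma~\cite{ek}, message $j$ can have any rate below
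\[
I(X_{\pi_j};Y|X_{\pi_{j+1}},\dots,X_{\pi_m})=c(\pi[j])-c(\pi[j-1]).
\]
If this quantity is zero, the message is left empty.

Let $\tau$ be feasible in \eqref{eq:lp}, and spend $\tau_\pi$ channel uses per source symbol on ordering $\pi$. The nodes of a nonempty set $A$ can then jointly send up to
\[
R_A=\sum_{(\pi,j):\,\pi[j]=A}\tau_\pi\big(c(\pi[j])-c(\pi[j-1])\big)
\]
bits per source symbol. They use them for a bin index of $K_A^n$. The collection of all the $K_A$ is equivalent to $S$. So the Slepian--Wolf conditions~\cite{sw,ek} are
\begin{equation}\label{eq:sw}
\sum_{A\in\mathcal G}R_A\ge H\big(S\,\big|\,(K_A)_{A\notin\mathcal G,\,A\ne\emptyset}\big)
\end{equation}
for every family $\mathcal G$ of nonempty sets.

Let $\F$ consist of the sets all of whose nonempty subsets lie in $\mathcal G$. This is a down-set contained in $\mathcal G\cup\{\emptyset\}$. Each $A\notin\F$ has a nonempty subset $A'\notin\mathcal G$, and $K_A$ is a function of $K_{A'}$. Hence the right side of \eqref{eq:sw} equals $d(\F)$. The left side is at least
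\[
\sum_{A\in\F,\,A\neq\emptyset}R_A=\sum_\pi\tau_\pi\,c(\pi[\F])\ge d(\F),
\]
because the sum over $j$ telescopes. Thus \eqref{eq:sw} holds.

Lengthening the slots by a factor $1+\delta$ makes every condition with a positive right side strict. A condition whose right side is zero corresponds to a decoding error that cannot occur. Finally, the messages made from the bin indices need not be independent or uniform. Adding independent uniform dithers modulo the message sizes makes them so, and some fixed value of the dithers does at least as well as the average. Letting $\delta\to0$ gives $r_0\ge1/\sum_\pi\tau_\pi$. \done

\emph{Proof of the upper bound in Theorem~\ref{thm:main}:} We use the usual cut-set argument. Let $r$ be achievable with feedback, and put $\bar Y=(Y,Y_1,\dots,Y_m)$. Since $X_{A^c,t}$ is a function of $(S_{A^c}^n,\bar Y^{t-1})$, Fano's inequality and \eqref{eq:model} give
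\begin{equation}\label{eq:cut}
ng(A)-o(n)\le\sum_{t=1}^kI(S_A^n;\bar Y_t|S_{A^c}^n,\bar Y^{t-1})\le\sum_{t=1}^kI(X_{A,t};Y_t|X_{A^c,t}).
\end{equation}
Each term on the right is concave in the input distribution. Average these distributions over $t$ and pass to a convergent subsequence. The limit has a profile $c\ge rg$. Theorem~\ref{thm:nested} now gives $r_0\ge r/\Gamma(g)$. \done

\section{Coding with One Bit of Feedback}\label{sec:lower}

We build a channel that delivers the data only when the nodes also submit certain short tags of the data. The channel computes the tags in advance and includes them in its output, so they are available through feedback. Without feedback, a member of a group can supply the group's tag only if some member nearly knows all the group's data. Applied to every group, this forces the nested structure of Section~\ref{sec:upper}.

Here a node ``nearly knows'' a value if it can place the value in a short list. It is essential that the list sizes below do not depend on the block length $n$.

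\subsection{Lists Shared by Several Nodes}

We first show that what several nodes nearly know is nearly known from their common part. This is a consequence of the hypercontractivity found by Ahlswede and G\'acs~\cite{ag}.

\begin{lem}\label{lem:list}
Let $(V_1,\dots,V_j)$ be a finite-alphabet memoryless source with common part $K$. There is a constant $\kappa$, depending only on its law, with the following property. Let $n\ge1$, $\Lambda\ge1$ and $0<\epsilon\le1/2$. For each $i$, let $\cL_i$ be a set of size at most $\Lambda$ determined by $V_i^n$. Then there is a set $\cM$ of size at most $(\Lambda/\epsilon)^\kappa$, determined by $K^n$, such that
\[
\Pr\{\cL_1\cap\dots\cap\cL_j\not\subseteq\cM\}\le\epsilon.
\]
\end{lem}

\emph{Proof of Lemma~\ref{lem:list}:} The case $j=1$ is trivial. Let $j=2$, and condition on a value of $K$. The pair then has no nonconstant common function, so its maximal correlation $\rho$ is below $1$.

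Let $f(V_2)\ge0$ have mean $1$. Then $f\le b$, where $1/b$ is the least positive probability of a value of $V_2$. For $1<p<2$, Taylor's theorem for $x^p$ at $x=1$ gives
\[
\|f\|_p^2\ge E[f^p]\ge1+\tfrac12p(p-1)b^{p-2}\operatorname{Var}f,
\qquad\text{whereas}\qquad
\big\|E[f|V_1]\big\|_2^2\le1+\rho^2\operatorname{Var}f.
\]
Hence $\|E[f|V_1]\|_2\le\|f\|_p$ when $p$ is close enough to $2$. Choose one $p<2$ that works for all values of $K$, and write $1/p=1/2+\gamma$. By Minkowski's inequality, the bound extends to products of independent pairs~\cite{ag}. So it holds for $(V_1^n,V_2^n)$ given any value of $K^n$.

Fix that value. Let $\alpha_z$ and $\beta_z$ be the conditional probabilities of $z\in\cL_1$ and of $z\in\cL_2$. Each of them sums over $z$ to at most $\Lambda$. Put $\theta=(\epsilon/\Lambda)^{1/\gamma}$ and $\cM=\{z:\beta_z>\theta\}$. Then $|\cM|\le\Lambda/\theta$. By the bound just proved and the Cauchy--Schwarz inequality,
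\[
\sum_{z\notin\cM}\Pr\{z\in\cL_1\cap\cL_2\,|\,K^n\}\le\sum_{z\notin\cM}\alpha_z^{1/2}\beta_z^{1/2+\gamma}\le\theta^\gamma\Lambda=\epsilon.
\]

For $j>2$, apply the lemma to $V_1,\dots,V_{j-1}$, and then to their common part and $V_j$, with error $\epsilon/2$ each time. Since $\Lambda/\epsilon\ge2$, the resulting size is at most a fixed power of $\Lambda/\epsilon$. \done

\subsection{Tags That Cannot Be Guessed}

The tag function must be fixed before the code. A union bound over all encoders is not available, because $n$ is unbounded. We instead place many dependent copies of the source on a grid whose size does not depend on $n$, and take a union bound over labellings of the grid. In this grid node $i$ cannot see coordinate $i$, as in the number-on-the-forehead model of communication complexity~\cite{cfl,bns}.

\begin{lem}\label{lem:tag}
There is a constant $\kappa$, depending only on the law of $S$, with the following property. Let $A\subseteq[m]$ with $|A|\ge2$, and let $i_0\in A$. Let $q\ge2$ be an integer, let $B\ge1$, and let $\mathcal U_i$, $i\in A$, be sets of size at most $2^B$. Then there is a function $h:\prod_{i\in A}\mathcal U_i\to[q]$ such that the following holds.

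For every $n$, all functions $U_i\in\mathcal U_i$ of $S_i^n$, and every function $\Sigma\in[q]$ of $S_{i_0}^n$, there are sets $\cL_i$ of size at most $(qB)^\kappa$, determined by $S_i^n$, with
\begin{equation}\label{eq:tag}
\Pr\Big\{\Sigma=h(U_A),\ U_A\notin\bigcup_{i\in A}\cL_i\Big\}\le\frac3q.
\end{equation}
\end{lem}

\emph{Proof of Lemma~\ref{lem:tag}:} Put $\nu=|A|$ and $M=\lceil q^2(\nu B+\log q)\rceil$. The grid is $[M]^A$.

\emph{Step 1: the choice of $h$.} A \emph{labelling} assigns to each grid point $e$ values $u_i(e)\in\mathcal U_i$, $i\in A$, and $\sigma(e)\in[q]$. We require that $u_i(e)$ not depend on $e_i$, and that $\sigma(e)$ not depend on $e_{i_0}$. The number of labellings is at most
\[
2^{(\nu B+\log q)M^{\nu-1}}\le2^{M^\nu/q^2}.
\]
Call $e$ \emph{isolated} if $u_A(e)\ne u_A(e')$ for all $e'\ne e$. Call it a \emph{hit} if $\sigma(e)=h(u_A(e))$.

Choose $h$ uniformly at random. For a fixed labelling, the isolated points are hits independently, each with probability $1/q$. By Hoeffding's inequality, there are more than $2M^\nu/q$ isolated hits with probability at most $\exp(-2M^\nu/q^2)$. By the union bound, we can fix an $h$ for which every labelling has at most $2M^\nu/q$ isolated hits.

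\emph{Step 2: copies of the source on the grid.} We define a source sequence $\mathbf S^e$ of length $n$ for each $e$. Do the following independently at each of the $n$ positions. Pick $J$ uniformly from $A$ and draw $S_J$. Given $S_J$, draw $M$ conditionally independent completions $S_A^{(1)},\dots,S_A^{(M)}$. Give point $e$ the symbol $S_A^{(e_J)}$.

Each $\mathbf S^e$ has the law of $S_A^n$. Its $i$-th component $\mathbf S_i^e$ does not depend on $e_i$. Indeed, at a position with $J=i$ all completions agree in that component, and at any other position $e_i$ is not used. Applying the given functions to each $\mathbf S^e$ therefore produces a random labelling $(U_A^e,\Sigma^e)$.

\emph{Step 3: points that are not isolated.} Let $e\ne e'$, let $D=\{i:e_i\ne e'_i\}$, and let $j=\min D$. The pair $(\mathbf S^e,\mathbf S^{e'})$ is a memoryless source whose law depends only on $D$. Any two values of $S_A$ that have positive probability and agree in component $j$ can occur together in this source, namely when $J=j$. So its common part is a function of component $j$ alone.

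Apply Lemma~\ref{lem:list} to the singletons $\{U_A^e\}$ and $\{U_A^{e'}\}$ with $\epsilon=1/(qM^\nu)$. We obtain a set-valued function $\cM_D$, the same for all pairs with this $D$, such that
\[
\Pr\{U_A^e=U_A^{e'},\ U_A^e\notin\cM_D(\mathbf S_j^e)\}\le\frac1{qM^\nu}.
\]
Let $\cL_j$ be the union of the $\cM_D$ with $\min D=j$. Its size is at most a fixed power of $qB$. Summing over $e'$ gives
\[
\Pr\Big\{e\text{ is not isolated},\ U_A^e\notin\bigcup_j\cL_j(\mathbf S_j^e)\Big\}\le\frac1q.
\]
Thus, for every $e$, the left side of \eqref{eq:tag} is at most $1/q+\Pr\{e\text{ is an isolated hit}\}$. By Step 1, the average of the last probability over $e$ is at most $2/q$. \done

\subsection{A Channel Locked by Tags}

Let $\mathcal Z_1,\dots,\mathcal Z_m$ be finite sets, and let $\T\subseteq\prod_i\mathcal Z_i$ be a nonempty set of admissible tuples. Its profile is
\[
c_\T(A)=\log\max_{z_{A^c}}\big|\{z_A:(z_A,z_{A^c})\in\T\}\big|.
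\]

\begin{thm}\label{thm:lock}
Fix the source $S$. Let $B\ge2$ and $|\mathcal Z_i|\le2^B$ for all $i$. There are an integer $L$ and a deterministic channel, in which $Y_1=\dots=Y_m$ is one bit of $Y$, with the following properties.
\begin{enumerate}
\item[(a)] Suppose each node $i$ holds a sequence of $k$ pairs $(z_i,\beta_i)\in\mathcal Z_i\times\{0,1\}$. With feedback, $k+2L$ channel uses suffice to deliver all the bits $\beta_i$ and every tuple $(z_1,\dots,z_m)$ that lies in $\T$. The other tuples are erased.
\item[(b)] Without feedback, $r_0\le1/\Gamma(c_\T)+O(\log B)$.
\end{enumerate}
The implied constants here and in the proof depend only on the law of $S$.
\end{thm}

\emph{Proof of Theorem~\ref{thm:lock}:} Let $q$ be the power of $2$ in $[B,2B)$, and put $L=(2^m-m-1)\log q$. A \emph{frame} of node $i$ is an element $u_i=(u_i(1),\dots,u_i(L))$ of $\mathcal U_i=\mathcal Z_i^L$. For each $A$ with $|A|\ge2$, take $h_A$ from Lemma~\ref{lem:tag}, with $i_0=\min A$ and with $LB$ in place of $B$. For $u=(u_1,\dots,u_m)$, the tags $h_A(u_A)$ together form a string $h(u)$ of $L$ bits.

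The input of node $i$ consists of a current frame $u_i$, a next frame $u_i'$, a string $\sigma_i\in\{0,1\}^L$ and a bit $\beta_i$. Node 1 also inputs an index $\ell\in[L]$. The output is $Y=(\Phi,\beta_1,\dots,\beta_m,Z)$, where $\Phi$ is bit $\ell$ of $h(u')$ and
\[
Z=\begin{cases}u(\ell)=(u_1(\ell),\dots,u_m(\ell))&\text{if }u(\ell)\in\T\text{ and }\sigma_1=\dots=\sigma_m=h(u),\\ \text{an erasure}&\text{otherwise.}\end{cases}
\]
The feedback to every node is $\Phi$.

For (a), the nodes cut their sequences into frames, padding the last one. They work in rounds of $L$ uses, during which $\ell$ runs from $1$ to $L$. In each round they learn $h$ of the next frames, and they submit it in the following round. One initial round provides the first tags.

For (b), fix a code without feedback and a time $t$. Let $U_i$ be the current frame that node $i$ inputs at this time. For $|A|\ge2$, apply Lemma~\ref{lem:tag} with $\Sigma$ equal to the part of $\sigma_{\min A}$ that corresponds to $A$. This gives sets $\cL_{A,i}$ determined by $S_i^n$, for $i\in A$. For singletons, put $\cL_{\{i\},i}=\{U_i\}$.

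For an ordering $\pi$ and $j\in[m]$, write $A_j=\{\pi_j,\dots,\pi_m\}$. Project each of the sets $\cL_{A_1,\pi_1},\dots,\cL_{A_j,\pi_j}$ onto the coordinates in $A_j$. Apply Lemma~\ref{lem:list} to these $j$ projections, with sources $S_{\pi_1},\dots,S_{\pi_j}$ and $\epsilon=1/q$. This gives a set $\cM_{\pi,j}$ of size $B^{O(1)}$, determined by $K_{\pi[j]}^n$.

Let $\mathcal E$ be the union of the exceptional events in all these uses of the two lemmas. Then
\[
\Pr(\mathcal E)\le(3\cdot2^m+m\cdot m!)/q=O(1/B).
\]
Suppose that $Z$ is not erased and $\mathcal E$ does not occur. All tags are then correct, so each nonempty $A$ has a member $i$ with $U_A\in\cL_{A,i}$. Let $\pi_1$ be the least such member of $[m]$, let $\pi_2$ be the least such member of $[m]\setminus\{\pi_1\}$, and so on. For this ordering, $U_{A_j}$ lies in all $j$ projections above. Therefore
\begin{equation}\label{eq:chain}
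U_{A_j}\in\cM_{\pi,j},\qquad j=1,\dots,m.
\end{equation}
Let $\Pi_t$ be this ordering. In the remaining cases, let $\Pi_t$ take one of two extra values, according to whether $Z$ is erased.

Now fix a down-set $\F$ and put $V=(K_A)_{A\notin\F}$. Condition on $V^n$ and on $\Pi_t=\pi$, and let $\pi[\F]=\pi[j]$. If $j<m$, then $\pi[j+1]\notin\F$, so $V^n$ determines $\cM_{\pi,j+1}$. By \eqref{eq:chain}, the components of $Z$ outside $\pi[j]$ take at most $L|\cM_{\pi,j+1}|=B^{O(1)}$ values. Each value has at most $2^{c_\T(\pi[j])}$ completions in $\T$. If $j=m$, then $Z$ takes at most $|\T|=2^{c_\T(\pi[m])}$ values.

The erased case contributes no entropy to $Z$, and the other extra case contributes at most $mB\Pr(\mathcal E)=O(1)$. The variables $\Pi_t,\Phi,\beta_1,\dots,\beta_m$ have entropy $O(1)$. Hence the output at time $t$ satisfies
\[
H(Y_t|V^n)\le\sum_\pi\Pr\{\Pi_t=\pi\}\,c_\T(\pi[\F])+O(\log B).
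\]
Put $w_\pi=\frac1k\sum_t\Pr\{\Pi_t=\pi\}$. By Fano's inequality,
\[
n\,d(\F)-o(n)\le H(Y^k|V^n)\le k\Big(\sum_\pi w_\pi\,c_\T(\pi[\F])+O(\log B)\Big).
\]
The weights $w_\pi$ do not depend on $\F$ and sum to at most $1$. So (b) follows from \eqref{eq:maxmin}. \done

\subsection{Combining with Source Coding}

\emph{Proof of the lower bound in Theorem~\ref{thm:main}:} Fix $\delta>0$, and let $N$ be large. Let $\mathcal Z_i$ be the alphabet of $S_i^N$. Let $\T$ consist of the blocks $z$ of positive probability that satisfy
\[
p(z_A|z_{A^c})\ge2^{-N(g(A)+\delta)}\qquad\text{for all }A.
\]
Then $c_\T(A)\le N(g(A)+\delta)$. By the Chernoff bound, $\eta=\Pr\{S^N\notin\T\}$ is exponentially small in $N$. Take the channel of Theorem~\ref{thm:lock}, with $B=O(N)$.

With feedback, the nodes send one block $S^N$ per channel use. The destination receives $Z$, which is $S^N$ if this block lies in $\T$ and an erasure otherwise. The pairs $(S^N,Z)$ are independent from block to block, and $H(S^N|Z)\le\eta mB<1$ for large $N$. Each node also has one bit $\beta_i$ per block. By the Slepian--Wolf theorem with side information $Z$, these bits suffice to recover the erased blocks. So $\rfb\ge N$.

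By Theorem~\ref{thm:lock}(b) and \eqref{eq:maxmin},
\[
\frac{r_0}{\rfb}\le\frac1{\Gamma(g)}+O(\delta)+O\Big(\frac{\log N}N\Big).
\]
Let $N\to\infty$ and then $\delta\to0$. This proves $G(S)\ge\Gamma(g)$, including the case $\Gamma(g)=\infty$. \done

\section{Full Decoding at Sources and at Destination}\label{sec:strategies}

We return to $m=2$ and ask how much of $G(S)$ the strategies of \cite{om} can obtain.

In \emph{full decoding at sources}, the nodes learn each other's data and then cooperate. Put $a_0=I(S_1;S_2)$. Let $W=(W_0,W_1,W_2)$ have independent components given $Q$, and let $X_1,X_2$ be independent given $(Q,W)$. Written for rate $r$ and with weak inequalities, the conditions of \cite[Theorem 1]{om} are
\begin{subequations}\label{eq:om}
\begin{align}
ra_1&\le I(X_1;Y_2|Q,W,X_2),\qquad ra_2\le I(X_2;Y_1|Q,W,X_1),\label{eq:oma}\\
r\sum_{j\in D}a_j&\le I(W_D;Y|Q,W_{D^c})+I(X_{D\setminus\{0\}};Y|Q,W,X_{\{1,2\}\setminus D}),\label{eq:omb}
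\end{align}
\end{subequations}
for all nonempty $D\subseteq\{0,1,2\}$. Let $r_{\mathrm{src}}$ be the supremum of the rates that satisfy \eqref{eq:om} for some such distribution.

In \emph{full decoding at destination}, Slepian--Wolf coding is followed by a feedback code for independent messages. We allow any such code. Thus $r_{\mathrm{dst}}$ is the supremum of the $r$ for which $(rR_1,rR_2)$ lies in the feedback capacity region for some $R_1\ge a_1$, $R_2\ge a_2$ with $R_1+R_2\ge H(S)$.

Define $G_{\mathrm{src}}$ and $G_{\mathrm{dst}}$ like $G$, with $r_{\mathrm{src}}$ and $r_{\mathrm{dst}}$ in place of $\rfb$.

\begin{thm}\label{thm:strategies}
Let $m=2$, and suppose that neither source is a function of the other. Then
\[
G_{\mathrm{src}}(S)=\frac{H(S_1,S_2|K)}{\max\{H(S_1|S_2),H(S_2|S_1)\}},\qquad
G_{\mathrm{dst}}(S)=2-\frac{H(K)}{\max\{H(S_1),H(S_2)\}}.
\]
\end{thm}

By Corollary~\ref{cor:two}, $G_{\mathrm{src}}=G$ exactly when $H(S_1)=H(S_2)$, and $G_{\mathrm{dst}}=G$ exactly when the sources are independent. For all other pairs covered by the theorem, both strategies fall short of the largest gain.

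\emph{Proof of Theorem~\ref{thm:strategies}:} Assume $a_1\ge a_2$, so that $H(S_1)\ge H(S_2)$.

\emph{Upper bound on $G_{\mathrm{src}}$.} Let $r$ satisfy \eqref{eq:om}, and put $U=(Q,W)$. By \eqref{eq:model}, \eqref{eq:oma}, and \eqref{eq:omb} with $D=\{0,1,2\}$,
\[
ra_1\le I(X_1;Y|U,X_2),\qquad ra_2\le I(X_2;Y|U,X_1),\qquad rH(S)\le I(X_1,X_2;Y).
\]
Without feedback, the capacity region for a common and two private messages~\cite{swmac} contains all rates with
\begin{align*}
R_1&\le I(X_1;Y|U,X_2),& R_1+R_2&\le I(X_1,X_2;Y|U),\\
R_2&\le I(X_2;Y|U,X_1),& R_0+R_1+R_2&\le I(X_1,X_2;Y).
\end{align*}
Put $r'=ra_1/H(S|K)\le r$ and $(R_0,R_1,R_2)=r'\,(H(K),H(S_1|K),a_2)$. Since $R_1+R_2=ra_1$, all four conditions hold. The triple is $r'$ times a corner of the Slepian--Wolf region of $(K,S_1,S_2)$. Separate coding as in Section~\ref{sec:upper} gives $r_0\ge r'$.

\emph{Lower bound on $G_{\mathrm{src}}$.} Let $X_i=(X_i',X_i'')$ consist of binary strings of lengths $\lceil Na_1\rceil$ and $\lceil NH(S)\rceil$. Let $Y_1=Y_2=Y=(X_1'\oplus X_2',Z)$, where $Z=X_1''$ if $X_1''=X_2''$ and $Z$ is erased otherwise. Take $Q$ constant, take $W_0,W_1,W_2,X_1',X_2'$ independent and uniform, and set $X_1''=X_2''=W_0\oplus W_1\oplus W_2$. The right sides in \eqref{eq:oma} equal $\lceil Na_1\rceil$, and the first term on the right of \eqref{eq:omb} equals $\lceil NH(S)\rceil$. So $r_{\mathrm{src}}\ge N$.

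Without feedback, apply Lemma~\ref{lem:list} at each time to $\{X_1''\}$ and $\{X_2''\}$ with $\epsilon=1/N$. It gives $H(Z|K^n)=O(\log N)$. Fano's inequality then gives $r_0H(S|K)\le Na_1+O(\log N)$. Let $N\to\infty$.

\emph{Upper bound on $G_{\mathrm{dst}}$.} Let $r,R_1,R_2$ be as in the definition of $r_{\mathrm{dst}}$. We may assume $R_1+R_2=H(S)$. The cut-set bound gives an input distribution with profile at least $r\,(R_1,R_2,H(S))$. Let $R_i$ be the larger of the two rates and $R_j$ the other. Theorem~\ref{thm:nested} and \eqref{eq:two} give
\[
\frac r{r_0}\le\max\Big\{1,\frac{a_i+\mu}{R_i}+\frac{a_j}{R_j}\Big\}.
\]
Since $a_j\le R_j\le R_i\le H(S_i)\le H(S_1)$,
\[
2-\frac{a_i+\mu}{R_i}-\frac{a_j}{R_j}=\frac{R_i-a_i-\mu}{R_i}+\frac{R_j-a_j}{R_j}\ge\frac{H(K)}{R_i}\ge\frac{H(K)}{H(S_1)}.
\]
As $H(K)\le H(S_1)$, we obtain $r/r_0\le2-H(K)/H(S_1)$.

\emph{Lower bound on $G_{\mathrm{dst}}$.} Use Theorem~\ref{thm:lock} with $\T=\mathcal Z_1\times\mathcal Z_2$, where $\log|\mathcal Z_1|=\lceil NH(S_1)\rceil$ and $\log|\mathcal Z_2|=\lceil Na_2\rceil$. Part (a) gives $r_{\mathrm{dst}}\ge N$. The profile $c_\T/N$ tends to $(H(S_1),a_2,H(S))$, at which \eqref{eq:two} equals $2-H(K)/H(S_1)$. Part (b) completes the proof. \done

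\section{The Gaussian Channel}\label{sec:gauss}

Consider $Y=X_1+\dots+X_m+Z$, where $Z$ is now standard Gaussian noise. Node $i$ has expected average power at most $P_i>0$ and receives $Y_i=Y$. Here the gain is bounded over all sources, although the bounds of \cite{thomas,kramer} for independent messages do not extend. To see the latter, we use sources that are cheap to exchange but yield almost no input correlation without an exchange.

\begin{thm}\label{thm:gauss}
On the Gaussian channel with $m$ source nodes and noiseless output feedback, the supremum of $\rfb/r_0$ over all powers and all finite-alphabet memoryless sources is $m$.
\end{thm}

\emph{Proof of Theorem~\ref{thm:gauss}:} Put $C(x)=\frac12\log(1+x)$ and $P_A=\sum_{i\in A}P_i$. From \eqref{eq:cut} and the Cauchy--Schwarz inequality,
\[
\rfb\,g(A)\le C(mP_A)\le mC(P_A).
\]
The function $g$ is supermodular and $A\mapsto C(P_A)$ is submodular. By Frank's sandwich theorem~\cite{frank}, a supermodular function that lies below a submodular one is separated from it by a modular function. So there are rates with $(\rfb/m)g(A)\le\sum_{i\in A}R_i\le C(P_A)$ for all $A$. Separate coding gives $r_0\ge\rfb/m$.

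For the other direction, let $P_i=P$ and fix $0<\lambda<1$. For some $\Delta$, there are arbitrarily large $\Delta$-regular graphs whose nontrivial eigenvalues are at most $\lambda\Delta$ in absolute value~\cite{lps}. Let $S_1,\dots,S_m$ be independent uniform neighbours of a uniform vertex. Then $H(S_i|S_j)\le2\log\Delta$, while $H(S)\to\infty$ as the graph grows.

Each pair $(S_i,S_j)$, $i\ne j$, has maximal correlation at most $\lambda$. By Witsenhausen's theorem~\cite{wits}, so does $(S_i^n,S_j^n)$. As in \cite{lt}, this bounds the correlation of the inputs without feedback, and hence
\[
r_0H(S)\le C\big(mP(1+m\lambda)\big).
\]
With feedback, we use full decoding at sources. The nodes take turns to send bin indices of just over $2\log\Delta$ bits per symbol, from which every node recovers $S^n$. They then all send the same codeword. Therefore
\[
\frac1\rfb\le\frac{2m\log\Delta}{C(P)}+\frac{H(S)}{C(m^2P)}.
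\]
As the graph grows, $\liminf\rfb/r_0\ge C(m^2P)/C(mP(1+m\lambda))$. This tends to $m$ as $\lambda\to0$ and $P\to0$. \done

\section{Computations for Particular Sources}\label{sec:examples}

We return to discrete channels. Table~\ref{tab} evaluates Corollary~\ref{cor:two} and Theorem~\ref{thm:strategies}. In its first three rows, $S_1=(I_0,I_1)$ and $S_2=(I_0,I_2)$ with independent parts. In the last two, the sources are fair bits that differ with probability $p$. For these, $G=1+1/h_2(p)$, where $h_2$ is the binary entropy function. This grows without bound as $p\downarrow0$, although $G=1$ at $p=0$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Source & $G$ & $G_{\mathrm{src}}$ & $G_{\mathrm{dst}}$\\
\hline
$(H(I_0),H(I_1),H(I_2))=(0,1,1)$ & 2 & 2 & 2\\
$(H(I_0),H(I_1),H(I_2))=(0.5,0.5,0.5)$ & 2 & 2 & 1.5\\
$(H(I_0),H(I_1),H(I_2))=(1,2,1)$ & 2 & 1.5 & 1.67\\
binary, $h_2(p)=0.5$ & 3 & 3 & 2\\
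binary, $p=0.01$ & 13.38 & 13.38 & 2\\
\hline
\end{tabular}
\caption{Largest gains over the best code without feedback.}
\label{tab}
\end{table}

The second and fourth rows both have $H(S_1|S_2)=H(S_2|S_1)=I(S_1;S_2)=0.5$, the values used in the numerical study of \cite{om}. Their largest gains differ, so these three entropies do not determine $G$.

For more nodes, the program \eqref{eq:lp} has a closed form when there are no common parts. This includes every source with a strictly positive joint distribution.

\begin{cor}\label{cor:nocommon}
Suppose that no two of $S_1,\dots,S_m$ have a nonconstant common part. Put $a_i=H(S_i|S_{[m]\setminus\{i\}})$, and number the nodes so that $a_1\ge\dots\ge a_m$. With $0/0=0$ and $x/0=\infty$ for $x>0$,
\[
G(S)=\sum_{i=1}^m\frac{H(S_i|S_1,\dots,S_{i-1})}{a_i}.
\]
\end{cor}

Independent nonconstant sources give $G=m$. If $S_1,S_2$ are independent fair bits and $S_3=S_1\oplus S_2$, then every $a_i$ is zero and $G=\infty$.

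\emph{Proof of Corollary~\ref{cor:nocommon}:} Here $d(\F)=g(A)$, where $A=\{i:\{i\}\in\F\}$. For a given $A$, the tightest constraint comes from the down-set that contains only $\emptyset$ and these singletons. Let $\tau_i$ be the total weight of the orderings that start with $i$, and put $R_i=\tau_ia_i$. The constraints then say that $(R_i)$ lies in the Slepian--Wolf region.

The nodes with $a_i=0$ come last and have $R_i=0$. So the program is infeasible unless their sources are determined by the earlier ones. In the feasible case, we minimize $\sum R_i/a_i$ over the remaining nodes. The corner $R_i=H(S_i|S_1,\dots,S_{i-1})$ minimizes all tail sums $\sum_{i\ge j}R_i$ at once. The weights $1/a_i$ are nondecreasing, so summation by parts shows that this corner is optimal. \done

Finally, we extend the correlation structure of \cite{om} to $m$ nodes. For two nodes it limits the gain to $2$. In general it allows a gain exponential in $m$.

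\begin{cor}\label{cor:sperner}
Let $\mathcal A$ be a nonempty family of nonempty subsets of $[m]$. Let $I_A$, $A\in\mathcal A$, be independent and nonconstant, and let $S_i=(I_A)_{A\ni i}$. Then $G(S)$ is at most the size of the largest antichain in $\mathcal A$ under inclusion, with equality if $\mathcal A$ is itself an antichain. The maximum of $G(S)$ over all such sources is $\binom{m}{\lfloor m/2\rfloor}$.
\end{cor}

\emph{Proof of Corollary~\ref{cor:sperner}:} With $A$ ranging over $\mathcal A$, we have $K_D=(I_A)_{A\supseteq D}$ and
\[
g(D)=\sum_{A\subseteq D}H(I_A),\qquad d(\F)=\sum_{A\in\F}H(I_A).
\]
Let $\omega$ be the size of the largest antichain. By Dilworth's theorem, $\mathcal A$ is a union of $\omega$ chains. For each chain, add weight $1$ to an ordering $\pi$ that has all its members as prefixes. Those members that lie in $\F$ are contained in $\pi[\F]$. So these weights are feasible, and $G(S)\le\omega$.

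Now let $\mathcal A$ be an antichain, and let $A\in\mathcal A$. Take $\F$ to be the family of all subsets of $A$. Its constraint says that the orderings with prefix $A$ have total weight at least $1$. No ordering has two members of $\mathcal A$ as prefixes, so $G(S)\ge|\mathcal A|$. The last claim follows from Sperner's theorem, by which the largest antichain of subsets of $[m]$ has size $\binom{m}{\lfloor m/2\rfloor}$. \done

\end{document}
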